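\documentclass[reqno,12pt,letterpaper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\area}{\mathcal{A}}
\newcommand{\lin}{\rho_{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}

\title[Sharp decay rates for the scalar damped oscillator]
{Sharp decay rates for the scalar damped oscillator with a sector nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the worst exponential decay rate of the scalar equation $\ddot q + 2\sigma \dot q + \phi(q) = 0$ over time-invariant nonlinearities in a finite sector $[m,L]$. We find it up to absolute constants for all parameters, and asymptotically as $\sigma^2/L \to 0$. For fixed $m$ and $\sigma$ it is of order $L^{-1/4}$, whereas the Popov criterion gives $L^{-1}$. With the best damping it is of order $m^{2/3}L^{-1/6}$. We also determine exactly when it equals the rate of the linear problem.
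\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Consider the oscillator with one degree of freedom
\begin{equation} \tag{H$_0$} \label{eq:H0}
\dot q = p, \qquad \dot p = -2\sigma p - \phi(q), \qquad z = (q,p) \in \RR^2,
\end{equation}
where $\sigma > 0$. Throughout, $0 < m < L < \infty$, and $\phi : \RR \to \RR$ is continuous and belongs to the sector $[m,L]$, meaning that
\[
mq^2 \leq q\phi(q) \leq Lq^2 \text{ for all } q \in \RR.
\]
As in \cite{Gan}, the system is $r$-exponentially stable if all solutions satisfy $|z(t)| \leq \kappa(|z(0)|)e^{-rt}$ for some continuous increasing $\kappa$ with $\kappa(0) = 0$. The subject of this paper is the worst-case rate
\[
\rho = \rho(m,L,\sigma) = \sup\{ r : \text{\eqref{eq:H0} is $r$-exponentially stable for every such } \phi\}.
\]
If only linear $\phi$ are allowed, the answer is
\[
\lin = \sigma - \max(\sigma^2 - m, 0)^{1/2}.
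\]

Gannot \cite{Gan} bounded $\rho$ from below, in any number of degrees of freedom, by optimizing the multipliers in exponential versions of the Popov and circle criteria. The resulting conditions for $r$-exponential stability \cite[Theorems 3 and 4]{Gan} are that $r < \sigma$ and one of the following holds:
\begin{gather}
m \geq 2r\sigma, \quad L \leq (2\sigma - r)m/r; \label{eq:popov} \\
a := m - 2r\sigma + r^2 \geq 0, \quad L \leq m + 4(\sigma - r)(\sigma - r + \sqrt a). \label{eq:circle}
\end{gather}
For fixed $m, \sigma$ and large $L$, this gives $\rho \geq 2\sigma m/(L+m)$. No choice of $\sigma$ gives more than $m/\sqrt L$. Indeed, \eqref{eq:popov} implies $r^2 \leq m^2/(L+m)$, and \eqref{eq:circle} implies
\[
(L-m)r^2 \leq (m - r^2 - a)(m - (r - \sqrt a)^2) \leq (m-r^2)m.
\]

We determine how far these bounds can be improved in the scalar case. That the Popov criterion is not a necessary condition has long been known \cite{Pya}. Here it turns out to miss the decay rate of a second-order mechanical system by a power of $L/m$. Exactness of multiplier tests has been established in other settings by passing to higher dimension \cite{KS,PT}. Our arguments use the ordering of the real line, and apply only to one degree of freedom.

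The mechanism is the following. A solution passes each point of the line many times, and feels the same force on every visit. Comparing consecutive revolutions shows that it cannot lose time on ground which it will cover again (Lemma \ref{lemm:gap}). It can lose time near a turning point, which it never revisits. The slowest potentials are therefore staircases with a flat tread at each turning point. We show that no other potential is asymptotically slower.

\subsection{Main results}

The first result holds for all values of the parameters.

\begin{theo} \label{theo:order}
There are absolute constants $c_1, c_2 > 0$ such that, for all $0 < m < L < \infty$ and $\sigma > 0$,
\[
c_1 \leq \frac{\rho(m,L,\sigma)}{\min\left( \sigma,\ m/\sigma,\ \sqrt{\sigma m}\, L^{-1/4} \right)} \leq c_2.
\]
\end{theo}

The first two terms in the minimum describe $\lin$, while the third is a nonlinear effect. To state the sharp form, let $\Theta(w)$ be the length of the interval $\{ s \in \RR : e^s - 1 - s \leq w\}$, and set
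\begin{equation} \label{eq:Psi}
\Psi = \sup_{0 < u < 1}\ \frac{u\sqrt L}{2\pi\sigma^2}\, \Theta\left( \frac{8\pi\sigma^3}{m\sqrt L}\cdot \frac{1-u^2}{u} \right).
\end{equation}

\begin{theo} \label{theo:sharp}
Let $\eps = \sigma/\sqrt L$. As $\eps \to 0$, uniformly in $0 < m < L < \infty$,
\[
\rho^{-1} = \big(1 + O(\eps^{1/3})\big)\big(\sigma^{-1} + \Psi\big).
\]
\end{theo}

The parameter $u$ in \eqref{eq:Psi} describes a staircase whose mean stiffness is about $u^2L$. In both theorems, stability is proved in the form $|z(t)| \leq Ce^{-rt}|z(0)|$ with $C$ depending only on $m, L, \sigma$. The slow examples are globally Lipschitz, and smooth away from the origin. Some irregularity at the origin is to be expected, since smooth potentials recover the linear rate locally (cf. \cite{KW}).

Two consequences deserve a separate statement. Let $w_\star$ be a minimizer of $w^{-2/3}\Theta(w)$ over $w > 0$.

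\begin{theo} \label{theo:limits}
\begin{enumerate}
\item If $m$ and $\sigma$ are fixed and $L \to \infty$, then
\[
\rho \sim \left( 3\sqrt 3\, \pi/32 \right)^{1/2} \sqrt{\sigma m}\, L^{-1/4}.
\]
\item As $L/m \to \infty$,
\[
\sup_{\sigma > 0} \rho(m,L,\sigma) \sim c_\star\, m^{2/3} L^{-1/6}, \qquad c_\star = \frac{5^{5/6}\pi^{1/3}}{2^{7/3}} \cdot \frac{w_\star^{2/3}}{\Theta(w_\star)}.
\]
The supremum is asymptotically attained at $\sigma_\star = (\sqrt 5\, w_\star/32\pi)^{1/3}\, m^{1/3}L^{1/6}$.
\end{enumerate}
\end{theo}

Numerically, $c_\star \approx 0.404$ and $\sigma_\star \approx 0.43\, m^{1/3}L^{1/6}$. The best rate is thus of order $\sqrt m\,(L/m)^{-1/6}$. This compares with $\sqrt m$ for the linear problem, and with $\sqrt m\,(L/m)^{-1/2}$ from \eqref{eq:popov} and \eqref{eq:circle}.

Aizerman's question \cite{Aiz} asks whether stability for all linear functions in a sector implies stability for the nonlinear ones. In the plane the answer is positive, apart from borderline cases \cite{Kra}. A version with rates is proved in \cite[Theorem 5]{Gan} for an oscillator with optimally tuned Hessian damping. For \eqref{eq:H0}, the version with rates is the assertion that $\rho = \lin$, and we can decide it completely. The function
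\begin{equation} \label{eq:G}
G(\theta) = \frac{e^{-(\pi - \theta)\cot\theta}}{2\cos\theta}
\end{equation}
increases from $0$ to $\infty$ on $(0,\pi/2)$. Let $G(\theta_\star) = 1$, so that $\sec^2\theta_\star \approx 12.18$.

\begin{theo} \label{theo:aizerman}
Let $0 < m < L < \infty$ and $\sigma > 0$. Then $\rho = \lin$ if and only if
\[
L - m \leq (\sigma^2 - m)\sec^2\theta_\star.
\]
In particular, if $\sigma^2 \leq m$, then $\rho < \lin$ however narrow the sector.
\end{theo}

Condition \eqref{eq:circle} gives the same inequality with $4$ in place of $\sec^2\theta_\star$. Sufficiency in Theorem \ref{theo:aizerman} is an instance of the worst-case trajectory method for planar switched systems \cite{Bos,ML}. The new part is necessity, since a time-invariant $\phi$ cannot switch freely.

Finally, let $f(q) = \int_0^q \phi$. The potential $f$ is $m$-quasi-strongly convex if $f(q) + mq^2/2 \leq q\phi(q)$ for all $q$. For $\sigma \leq \sqrt m$, such potentials decay at the rate $2\sigma/3$ even in an infinite sector \cite[Theorem 1]{Gan}. Aujol, Dossal and Rondepierre \cite{ADR} also obtain this rate, and show that it is sharp for scalar potentials with non-Lipschitz gradient. Pasechnyuk-Vilensky and Tak\'a\v{c} \cite[Theorem 3.1]{PT} show that it is sharp over finite sectors too, if the dimension and $L$ may both grow. Accordingly, the improvement in \cite[Theorem 2]{Gan} disappears as $L \to \infty$. For a weakly damped scalar oscillator the situation is different.

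\begin{theo} \label{theo:quasi}
Suppose that $\sigma \leq \sqrt m$, that $\phi$ belongs to a sector $[m,L]$ with $L < \infty$, and that $f(q) \leq q\phi(q)$ for all $q$. Then \eqref{eq:H0} is $r$-exponentially stable with
\[
r = \frac{\sigma}{1 + 24(\sigma^2/m)^{1/4}}.
\]
\end{theo}

This rate does not depend on $L$, and is asymptotic to the linear rate as $\sigma^2/m \to 0$. For small $\sigma^2/m$, the worst rate over scalar quasi-strongly convex potentials is therefore discontinuous at $L = \infty$. We do not claim that the correction term in Theorem \ref{theo:quasi} is optimal. Also, when $\eps$ is not small and $\rho < \lin$, we determine $\rho$ only up to a constant factor.

\subsection{Notation}
We write $k(q) = \phi(q)/q \in [m,L]$ for $q \neq 0$, and $\eps = \sigma/\sqrt L$. The letter $C$ denotes constants depending only on $m, L, \sigma$. Constants implied by $O(\cdot)$ and $\asymp$ are absolute. The energy $E = p^2/2 + f(q)$ is comparable to $|z|^2$ and satisfies $\dot E = -2\sigma p^2$. Solutions are global, and a nonzero solution never vanishes, because $|\dot z| \leq C|z|$. Along a nonzero solution we set
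\[
S(t,t') = \tfrac12 \log\big(E(t)/E(t')\big).
\]
We do not assume uniqueness of solutions.

\section{Exponential stability} \label{sect:stability}

\subsection{A model problem} \label{subsect:model}

The solution of $\ddot\xi + 2\sigma\dot\xi = m$ with $\xi(0) = \dot\xi(0) = 0$ is
\[
\xi(t) = \frac{m}{4\sigma^2}\left( e^{-2\sigma t} - 1 + 2\sigma t \right), \quad t \in \RR.
\]
Let $W_+(\xi)$ and $W_-(\xi)$ be its speed, as a function of position, for $t < 0$ and $t > 0$ respectively. These functions are increasing, vanish at $0$, and satisfy $(W_\pm^2/2)' = m \pm 2\sigma W_\pm$. The time spent in $\{\xi \leq x\}$ is
\begin{equation} \label{eq:T}
T(x) = \int_0^x \left( \frac{1}{W_+} + \frac{1}{W_-} \right) d\xi = \frac{1}{2\sigma}\Theta\left( \frac{4\sigma^2x}{m} \right).
\end{equation}
The integrand is decreasing, so $T$ is increasing and concave.

\begin{lemm} \label{lemm:comparison}
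Let $W$ be continuous on $[0,x]$, positive and $\mathcal C^1$ on $(0,x]$, with $W(0) = 0$. If $(W^2/2)' \geq m \pm 2\sigma W$, then $W \geq W_\pm$. The same is true with both inequalities reversed.
\end{lemm}
\begin{proof}
For the upper sign, $\int_0^{W} w\,(m + 2\sigma w)^{-1}dw$ has derivative at least $1$, with equality for $W_+$. For the lower sign, $W^2 - W_-^2$ is increasing wherever it is negative. The reversed statements are proved in the same way.
\end{proof}

For $N > 0$ and $X \geq 0$, define $\TT(N,X) = N\,T(X/N)$. This function is concave, homogeneous of degree one, and nondecreasing in each variable. By Jensen's inequality, $\sum_{j=1}^N T(x_j) \leq \TT(N, \sum x_j)$. The definition \eqref{eq:Psi} reads
\begin{equation} \label{eq:Psi2}
\Psi = \sup_{0<u<1} \TT\left( \frac{u}{\pi\eps},\ 2(1-u^2) \right).
\end{equation}
For $s \geq 0$ we have $e^s - 1 - s \geq s^2/2$ and $s^2/(2+s) \leq e^{-s} - 1 + s \leq \min(s, s^2/2)$. Hence $\max(w, \sqrt{2w}) \leq \Theta(w) \leq w + 2\sqrt{2w}$, or equivalently
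\begin{equation} \label{eq:Tbounds}
\max\left( \frac{2\sigma X}{m}, \sqrt{\frac{2NX}{m}} \right) \leq \TT(N,X) \leq \frac{2\sigma X}{m} + 2\sqrt{\frac{2NX}{m}}.
\end{equation}
In particular $\Psi \geq 4\sigma/m$. Note also that $\Theta(w) \sim 2\sqrt{2w}$ as $w \to 0$.

\subsection{Turning times}

Fix a nonzero solution. A \emph{turning time} is a zero of $p$. At such a time $\dot p = -\phi(q) \neq 0$, so turning times are isolated and $|q|$ has a strict local maximum at each of them. In particular, $E$ is strictly decreasing. The interval between consecutive turning times is called a \emph{swing}. During a swing, $q$ is strictly monotone and changes sign. Where $q \neq 0$, the function $v = -p/q$ satisfies
\begin{equation} \label{eq:riccati}
\dot v = k(q) - 2\sigma v + v^2.
\end{equation}

\begin{lemm} \label{lemm:monotone}
There is $C_0 = C_0(m,L,\sigma) > 0$ such that
\[
t' - t \leq (2\sigma/m)\, S(t,t') + C_0
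\]
whenever $(t,t')$ contains no turning time.
\end{lemm}
\begin{proof}
The interval consists of a part where $v > 0$ followed by a part where $v < 0$, and either may be empty. On the second part $\dot v \geq m + v^2$, so its length is at most $\pi/(2\sqrt m)$. On the first part, $\dot v \geq v^2/2$ whenever $v \geq 4\sigma$. Thus once $v$ reaches $4\sigma$, the first part ends within time $1/(2\sigma)$. There remains an initial interval $[t,\hat t\,]$ on which $0 \leq v \leq 4\sigma$. Integrating $\dot v \geq m - 2\sigma v$ gives
\[
m(\hat t - t) \leq 4\sigma + 2\sigma \log|q(t)/q(\hat t)|.
\]
Since $2E(t) \geq mq(t)^2$ and $2E(\hat t) \leq (L + 16\sigma^2)q(\hat t)^2$, the logarithm is at most $S(t,t') + C$.
\end{proof}

The next lemma disposes of end effects.

\begin{lemm} \label{lemm:reduction}
Let $M \geq 4\sigma/m$. Suppose that
\begin{equation} \label{eq:goal}
t_{n-2} - t_1 \leq M\, S(t_1,t_n) + C
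\end{equation}
whenever $n \geq 3$ and $t_0 < \dots < t_n$ are consecutive turning times of a solution. Then every solution satisfies $|z(t)| \leq Ce^{-t/M}|z(0)|$.
\end{lemm}
\begin{proof}
It suffices to show that $t \leq M S(0,t) + C$. Call a swing long if $S \geq \Lambda := C_0m/\sigma$ across it. By Lemma \ref{lemm:monotone}, two adjacent swings, at least one of them long, last at most $(2\sigma/m)S + 2C_0 \leq MS$, where $S$ is taken across both.

Let $t_0 < \dots < t_J$ be the turning times in $[0,t]$. If there are at most three, Lemma \ref{lemm:monotone} suffices. Otherwise let $n \in \{3,\dots,J\}$ be the largest index such that neither swing in $[t_{n-2},t_n]$ is long, and put $n = 1$ if there is no such index. If $n \geq 3$, then $t_n - t_{n-2} \leq C$ by Lemma \ref{lemm:monotone}. So in either case $t_n - t_1 \leq MS(t_1,t_n) + C$.

The swings in $[t_n,t_J]$ can be grouped into adjacent pairs, each containing a long swing, with at most one swing left over. Apply Lemma \ref{lemm:monotone} to that swing and to $[0,t_0]$, $[t_0,t_1]$, $[t_J,t]$, and add the estimates.
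\end{proof}

\subsection{Consecutive revolutions} \label{subsect:revolutions}

For the rest of \S\ref{sect:stability}, fix consecutive turning times $t_0 < \dots < t_n$ with $n \geq 3$. Set
\[
a_j = |q(t_j)|, \qquad E_j = E(t_j) = e^{2\tau_j}, \qquad s = S(t_1,t_n) = \tau_1 - \tau_n.
\]
For $1 \leq j \leq N := n-2$, also set
\[
\Delta_j = E_j - E_{j+2}, \qquad x_j = \log(a_j/a_{j+2}).
\]
Both are positive, since $q(t_j)$ and $q(t_{j+2})$ have the same sign. Telescoping, and using $|\log a_j - \tau_j| \leq C$, we find
\begin{equation} \label{eq:telescope}
\sum_{j=1}^N (\tau_j - \tau_{j+2}) \leq 2s, \qquad X := \sum_{j=1}^N x_j \leq \sum_{j=1}^N (\tau_j - \tau_{j+2}) + C.
\end{equation}

Let $\area(\tau)$ be the area of the set $\{p^2/2 + f(q) \leq e^{2\tau}\}$. Up to normalization this is the action variable, whose use for weakly damped oscillations is classical \cite{Arn}.

\begin{lemm} \label{lemm:area}
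$\Delta_j \geq 2\sigma \area(\tau_{j+2}) \geq 4\pi\eps E_{j+2}$.
\end{lemm}
\begin{proof}
We have $\Delta_j = 2\sigma\int |p|\,|dq|$, taken over the two swings in $[t_j,t_{j+2}]$. Each of them crosses all of $\{f \leq E_{j+2}\}$, with speed at least $(2(E_{j+2} - f))^{1/2}$. This proves the first inequality. The second follows from $f \leq Lq^2/2$.
\end{proof}

For $1 \leq j \leq N$, define the \emph{excursion} $I_j = [\alpha_j,\beta_j]$ to be the component of $\{t : q(t)/q(t_{j+2}) \geq 1\}$ containing $t_j$. It lies in $(t_{j-1},t_{j+1})$. During $I_j$, the solution is at positions which it does not visit on later revolutions. The following estimate says that outside the excursions, the decay rate is at least $\sigma$, whatever the nonlinearity.

\begin{lemm} \label{lemm:gap}
$\displaystyle t_{n-2} - t_1 \leq \frac{s}{\sigma} + \sum_{j=1}^N |I_j| + C$.
\end{lemm}
\begin{proof}
Let $1 \leq j \leq N-1$. On $[\beta_j,\alpha_{j+1}]$, the position moves monotonically from $q(t_{j+2})$ to $q(t_{j+3})$. For $t$ in this interval, let $\tilde t \in [t_{j+2},t_{j+3}]$ be the time at which $q(\tilde t) = q(t)$. Write $P = |p(t)|$ and $\tilde P = |p(\tilde t)|$. The potential energies at $t$ and $\tilde t$ agree, so
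\[
D(t) := E(t) - E(\tilde t) = (P^2 - \tilde P^2)/2.
\]
This is positive because $\tilde t > t$. In the interior of the interval $d\tilde t/dt = P/\tilde P$, and therefore
\[
\dot D = -2\sigma P(P - \tilde P) \leq -\sigma(P + \tilde P)(P - \tilde P) = -2\sigma D.
\]
At the endpoints,
\[
D(\beta_j) = E(\beta_j) - E_{j+2} \leq \Delta_j, \qquad D(\alpha_{j+1}) = E(\alpha_{j+1}) - E_{j+3} \geq \Delta_{j+1}.
\]
Hence $2\sigma(\alpha_{j+1} - \beta_j) \leq \log(\Delta_j/\Delta_{j+1})$. Sum over $j$, and use $\Delta_1 \leq E_1$ and $\Delta_N \geq 4\pi\eps E_n$.
\end{proof}

\subsection{Excursions}

On $I_j$ we use the coordinate $\xi = \log(a_j/|q|) \in [0,x_j]$, for which $\dot\xi = v$. The solution runs through $[0,x_j]$ once in each direction, and we regard $k$ as a function of $\xi$.

\begin{lemm} \label{lemm:excursion}
During $I_j$, the following hold.
\begin{enumerate}
\item The time spent in a set of values of $\xi$ of measure $y$ is at most $T(y)$.
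\item For any $k_0 > 0$, the time spent in $\{k \geq k_0\}$ is at most $4\sqrt{x_j/k_0} + 2\sigma x_j/k_0$.
\end{enumerate}
\end{lemm}
\begin{proof}
(1) On either half of $I_j$, let $W = |v|$, viewed as a function of $\xi$. By \eqref{eq:riccati}, $(W^2/2)' \geq m \pm 2\sigma W$, with the upper sign before $t_j$ and the lower sign after. Thus $W \geq W_\pm$ by Lemma \ref{lemm:comparison}. The claim follows since the integrand in \eqref{eq:T} is decreasing.

(2) Given $V > 0$, let $\tilde v$ be the truncation of $v$ to $[-V,V]$. By \eqref{eq:riccati}, almost everywhere
\[
\dot{\tilde v} \geq k\, \mathbf 1_{\{|v| < V\}} - 2\sigma\max(v,0).
\]
Integrating over $I_j$ shows that the time during which $k \geq k_0$ and $|v| < V$ is at most $(2V + 2\sigma x_j)/k_0$. Since $\int_{I_j}|v|\,dt = 2x_j$, the time during which $|v| \geq V$ is at most $2x_j/V$. Take $V = \sqrt{k_0x_j}$.
\end{proof}

Long excursions require a flat potential, whereas frequent excursions require a stiff one. To measure this trade-off, let
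\[
y_j = \int_0^{x_j} (1 - k/L)\,d\xi, \qquad Y = \sum_{j=1}^N y_j.
\]

\begin{lemm} \label{lemm:tradeoff}
There is $\bar u \in (0,1]$ such that, for every $\eta \in (0,1)$,
\[
Y \leq 2(1 - \bar u^2)s + C, \qquad N \leq \left( \frac{e^{2\eta}\,\bar u}{\pi\eps} + \frac{2}{\eta} \right)s + C.
\]
\end{lemm}
\begin{proof}
Define $b_\pm(\tau) > 0$ by $f(\pm b_\pm(\tau)) = e^{2\tau}$, and let
\[
u_\pm(\tau) = \sqrt{2/L}\ \frac{e^\tau}{b_\pm(\tau)} \in (0,1], \qquad \bar u = \frac{1}{2s}\int_{\tau_n}^{\tau_1}(u_+ + u_-)\,d\tau.
\]
Differentiating the definition of $b_\pm$ gives $(k/L)\,d\log b_\pm = u_\pm^2\,d\tau$. Consequently
\[
y_j = x_j - (\tau_j - \tau_{j+2}) + \int_{\tau_{j+2}}^{\tau_j}(1 - u_\pm^2)\,d\tau,
\]
where the sign is that of $q(t_j)$. For each sign, the intervals $(\tau_{j+2},\tau_j)$ are disjoint subsets of $[\tau_n,\tau_1]$. By \eqref{eq:telescope} and Cauchy--Schwarz,
\[
Y \leq C + \int_{\tau_n}^{\tau_1}(2 - u_+^2 - u_-^2)\,d\tau \leq C + 2(1 - \bar u^2)s.
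\]

Next, compute $\area(\tau)$ by slicing along the lines $p = \sqrt2\, e^\tau\sin\theta$:
\[
\area(\tau) = \frac{2\pi e^{2\tau}}{\sqrt L} \sum_\pm \int_{-\pi/2}^{\pi/2} \frac{1}{u_\pm(\tau + \log\cos\theta)}\, \frac{\cos^2\theta\,d\theta}{\pi}.
\]
The sum and integral together form an average, so Jensen's inequality gives
\[
\frac{e^{2\tau}}{\area(\tau)} \leq \frac{\sqrt L}{2\pi} \sum_\pm \int_{-\pi/2}^{\pi/2} u_\pm(\tau + \log\cos\theta)\, \frac{\cos^2\theta\,d\theta}{\pi}.
\]
Translating the argument of $u_\pm$ by $c$ changes its integral over an interval by at most $|c|$, and $\log\cos\theta$ is integrable. It follows that
\begin{equation} \label{eq:actionintegral}
\int_{\tau_n}^{\tau_1} \frac{e^{2\tau}\,d\tau}{\area(\tau - \eta)} \leq e^{2\eta}\frac{\sqrt L}{2\pi}\,\bar us + C.
\end{equation}
By \eqref{eq:telescope}, at most $2s/\eta$ indices satisfy $\tau_j - \tau_{j+2} > \eta$. For each of the others, Lemma \ref{lemm:area} and the monotonicity of $\area$ give
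\[
1 \leq \frac{\Delta_j}{2\sigma\area(\tau_{j+2})} \leq \frac1\sigma \int_{\tau_{j+2}}^{\tau_j} \frac{e^{2\tau}\,d\tau}{\area(\tau - \eta)}.
\]
Sum these inequalities and apply \eqref{eq:actionintegral}, noting that almost every $\tau$ is covered at most twice.
\end{proof}

\subsection{Stability estimates}

\begin{prop} \label{prop:stability}
Every solution of \eqref{eq:H0} satisfies $|z(t)| \leq Ce^{-t/M}|z(0)|$ with
\begin{equation} \label{eq:crude}
M = \frac1\sigma + \frac{4\sigma}{m} + \frac{4}{\sqrt m}\left( 4 + \frac{1}{\pi\eps} \right)^{1/2}.
\end{equation}
If $\eps$ is less than an absolute constant, the same is true with
\begin{equation} \label{eq:fine}
M = \big(1 + O(\eps^{1/3})\big)\big(\sigma^{-1} + \Psi\big).
\end{equation}
\end{prop}
\begin{proof}
Since $\Psi \geq 4\sigma/m$, Lemmas \ref{lemm:reduction} and \ref{lemm:gap} reduce both claims to bounds on $\sum|I_j|$.

By Lemma \ref{lemm:area}, $2(\tau_j - \tau_{j+2}) \geq \log(1 + 4\pi\eps)$. Combined with \eqref{eq:telescope} and the inequality $1/\log(1+w) \leq 1 + 1/w$, this gives
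\[
N \leq \big(4 + 1/(\pi\eps)\big)s, \qquad X \leq 2s + C.
\]
By the first part of Lemma \ref{lemm:excursion}, $\sum|I_j| \leq \TT(N,X)$. Now \eqref{eq:crude} follows from \eqref{eq:Tbounds}.

For \eqref{eq:fine}, let $\eta = \eps^{1/3} \leq 1/(4\pi)$. By the estimate just proved, we may assume that $s$ exceeds any given constant depending on $m, L, \sigma$. Since $2/\eta \leq \eta/(2\pi\eps)$, Lemma \ref{lemm:tradeoff} then yields
\[
N \leq e^{2\eta}\,\frac{\bar u + \eta}{\pi\eps}\,s, \qquad Y \leq 2(1 - \bar u^2 + \eta)s, \qquad X \leq 3s.
\]
Let $u = (\bar u + \eta)/(1 + 2\eta) \in (0,1)$. From $(\bar u + \eta)^2 \leq (1+\eta)(\bar u^2 + \eta)$ we obtain
\[
1 - \bar u^2 + \eta \leq (1 + 2\eta)(1 - u^2).
\]

The set $\{k < \eta L\} \subset [0,x_j]$ has measure at most $y_j/(1-\eta)$. By the first part of Lemma \ref{lemm:excursion}, the total time spent in these sets is at most
\[
\TT\left( N, \frac{Y}{1-\eta} \right) \leq e^{2\eta}(1+2\eta)\,s\,\TT\left( \frac{u}{\pi\eps},\ 2(1-u^2) \right) \leq (1 + O(\eta))\Psi s.
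\]
By the second part with $k_0 = \eta L$, and Cauchy--Schwarz, the rest of $\sum|I_j|$ is at most
\[
4\sqrt{\frac{NX}{\eta L}} + \frac{2\sigma X}{\eta L} = O\left( \sqrt{\eps/\eta} + \eps^2/\eta \right)\frac s\sigma = O(\eta)\,\frac s\sigma.
\]
This proves \eqref{eq:fine}.
\end{proof}

\section{Worst-case potentials}

\subsection{Preliminaries} \label{subsect:staircase}

Let $\chi : \RR \to [0,1]$ be smooth and $1$-periodic. Given $h > 0$, define $\phi_h(q) = k_h(q)q$, where
\begin{equation} \label{eq:staircase}
k_h(q) = m + (L-m) \cdot \begin{cases} \chi\big(\frac{1}{2h}\log q\big) & \text{if } q > 0, \\[3pt] \chi\big(\frac{1}{2h}\log|q| + \frac12\big) & \text{if } q < 0. \end{cases}
\end{equation}
Then $\phi_h$ is globally Lipschitz, belongs to the sector $[m,L]$, and satisfies
\[
\phi_h(-e^{-h}q) = -e^{-h}\phi_h(q).
\]
Consider the solution with $z(0) = (1,0)$. If it has a first positive turning time $t_1$, write $q(t_1) = -a(h)$. This zero of $p$ is simple, so $a(h)$ is continuous where it is defined. Call $h$ \emph{resonant} if $a(h) = e^{-h}$. In that case $z(t + t_1) = -e^{-h}z(t)$ for all $t \in \RR$, and hence
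\begin{equation} \label{eq:selfsimilar}
\rho \leq h/t_1.
\end{equation}

\begin{lemm} \label{lemm:resonant}
Let $K = m + (L-m)\int_0^1\chi$ and $h_0 = \pi\sigma/\sqrt K$. If $h_0$ is less than an absolute constant, then there is a resonant $h = h_0(1 + O(\sqrt{h_0}))$. If in addition $\chi = 0$ on $[-\nu,0]$, where $0 < \nu < 1$, then
\[
\rho^{-1} \geq \big(1 - O(\sqrt{h_0})\big)\big( \sigma^{-1} + \TT(1/h_0,\,2\nu) \big).
\]
\end{lemm}
\begin{proof}
Let $h \in [h_0/2, 2h_0]$. The potential of $\phi_h$ is $f(q) = q^2\int_0^\infty k_h(qe^{-\xi})e^{-2\xi}d\xi$. On any $\xi$-interval of length $2h$, the first factor in the integrand has mean $K$ and the second varies by a factor $e^{4h}$. Therefore
\[
f(q) = (1 + O(h_0))Kq^2/2.
\]

Until the first turning time, $q$ is decreasing, with $|q| \leq 2$ and $|p| \leq 2\sqrt K$. The energy dissipated is thus $2\sigma\int|p|\,|dq| = O(Kh_0)$, and so
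\begin{equation} \label{eq:speed}
p^2 = K\big(1 - q^2 + O(h_0)\big).
\end{equation}
In particular $E$ stays bounded below during this motion. Since $E \to 0$ by Proposition \ref{prop:stability}, the turning time $t_1$ exists, and $a(h) = 1 + O(h_0)$. Inserting \eqref{eq:speed} into the dissipation integral,
\[
f(1) - f(-a(h)) = 2\sigma\sqrt K\big(\pi/2 + O(\sqrt{h_0})\big) = K\big(h_0 + O(h_0^{3/2})\big).
\]
On the other hand, by self-similarity,
\[
f(1) - f(-e^{-h}) = (1 - e^{-2h})f(1) = K\big(h + O(h_0^2)\big).
\]
The intermediate value theorem now provides a resonant $h = h_0 + O(h_0^{3/2})$.

For this $h$ we bound $t_1$ from below. By \eqref{eq:speed}, crossing $\{|q| \leq e^{-3h}\}$ takes time at least $(\pi - O(\sqrt{h_0}))/\sqrt K$. Let $x = 2h\nu$. Outside the region just considered, the swing also crosses the intervals
\[
[e^{-x},1] \quad \text{and} \quad [-e^{-h},-e^{-h-x}].
\]
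By self-similarity, the total time spent in these two intervals equals the length of the visit to $[e^{-x},1]$ around $t = 0$. There $k_h = m$, so $\zeta = 1 - q$ satisfies $\ddot\zeta + 2\sigma\dot\zeta \leq m$. By Lemma \ref{lemm:comparison}, the speed is at most $W_\pm(\zeta)$. The visit therefore lasts at least $T(1 - e^{-x})$, which is at least $e^{-x}T(x)$ by concavity. Altogether,
\[
\frac{t_1}{h} \geq \big(1 - O(\sqrt{h_0})\big)\left( \frac{\pi}{h\sqrt K} + \TT(1/h,\,2\nu) \right).
\]
Conclude using \eqref{eq:selfsimilar} and the monotonicity and homogeneity of $\TT$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:sharp}}

The upper bound on $\rho^{-1}$ is \eqref{eq:fine}. For the lower bound, let $\eta = \eps^{1/3}$ and $u \in [\eta,1)$. Choose $\chi$ which vanishes on $[-(1-u^2),0]$ and has mean at least $(1-\eta)u^2$. Then $K \geq (1-\eta)u^2L$, so
\[
\frac{1}{h_0} \geq (1-\eta)\frac{u}{\pi\eps}, \qquad h_0 = O(\eta^2).
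\]
By Lemma \ref{lemm:resonant},
\[
\rho^{-1} \geq (1 - O(\eta))\left( \sigma^{-1} + \TT\Big( \frac{u}{\pi\eps},\ 2(1-u^2) \Big) \right).
\]
For $u < \eta$, the quantity maximized in \eqref{eq:Psi2} is at most $(1-\eta^2)^{-1}$ times its value at $u = \eta$. It therefore suffices to take the supremum over $u \in [\eta,1)$. \qed

\subsection{Proof of Theorem \ref{theo:order}}

Note that $\sqrt{\sigma m}\,L^{-1/4} = \sqrt{\eps m}$. Since $2/\sqrt m \leq 1/\sigma + \sigma/m$, the lower bound on $\rho$ follows from \eqref{eq:crude}.

For the upper bound, $\rho \leq \lin \leq \min(\sigma, m/\sigma)$. Taking $u = 1/2$ in \eqref{eq:Psi2} and using \eqref{eq:Tbounds} gives $\Psi^{-1} = O(\sqrt{\eps m})$. By Theorem \ref{theo:sharp}, $\rho = O(\sqrt{\eps m})$ whenever $\eps$ is below some absolute constant. For all other $\eps$, the same bound follows from $\rho \leq \lin \leq \sqrt m$. \qed

\subsection{Proof of Theorem \ref{theo:limits}}

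(1) The maximum of $u(1-u^2)$ on $(0,1)$ is $2/(3\sqrt3)$, attained at $u = 1/\sqrt3$. Use \eqref{eq:Tbounds} to bound $\Psi$ from above, and $\Theta(w) \sim 2\sqrt{2w}$ at $u = 1/\sqrt3$ to bound it from below. This gives
\[
\Psi \sim 4\left( \frac{2}{3\sqrt3\,\pi\eps m} \right)^{1/2} \to \infty,
\]
and Theorem \ref{theo:sharp} applies.

(2) By Theorem \ref{theo:order}, we may restrict the supremum to $\sigma \asymp m^{1/3}L^{1/6}$. In this range $\eps \to 0$ and $\sigma\Psi \geq 4\sigma^2/m \to \infty$, so $\rho^{-1} \sim \Psi$ uniformly. Put $b = 8\pi\sigma^3/(m\sqrt L)$ and $w = b(1-u^2)/u$. Then \eqref{eq:Psi} becomes
\[
\Psi = \frac{2L^{1/6}}{\pi^{1/3}m^{2/3}} \sup_{0<u<1} F(b,u), \qquad F(b,u) = \frac{u\,\Theta(w)}{b^{2/3}} = u^{1/3}(1-u^2)^{2/3}\,\frac{\Theta(w)}{w^{2/3}}.
\]
The function $w^{-2/3}\Theta(w)$ is smooth and tends to infinity at both ends of $(0,\infty)$. Thus $w_\star$ exists, and $w_\star\Theta'(w_\star) = \frac23\Theta(w_\star)$. With $u_\star = 1/\sqrt5$, every $b > 0$ satisfies
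\begin{equation} \label{eq:saddle}
\sup_u F(b,u) \geq F(b,u_\star) \geq 4^{2/3}\,5^{-5/6}\,w_\star^{-2/3}\,\Theta(w_\star).
\end{equation}

We claim that equality holds throughout at $b_\star = \sqrt5\,w_\star/4$, which corresponds to $\sigma = \sigma_\star$. At $(b_\star,u_\star)$ we have $w = w_\star$, so the second inequality is an equality. The function $F(b_\star,\cdot)$ is concave, since $\TT$ is concave and nondecreasing in each variable. Its derivative is a positive multiple of
\[
\Theta(w) - w\Theta'(w)\frac{1+u^2}{1-u^2},
\]
which vanishes at $u_\star$. This proves the claim, and \eqref{eq:saddle} gives the value of $c_\star$. \qed

\subsection{Proof of Theorem \ref{theo:aizerman}}

We always have $\rho \leq \lin$. There are three cases.

\medskip\noindent\emph{Case 1: $\sigma^2 \leq m$.} We must show that $\rho < \sigma$. Increasing $m$ can only increase $\rho$, so with $L$ and $\sigma$ fixed we may take $L - m > 0$ as small as we like. Let $\omega = \sqrt{L - \sigma^2}$ and $h_1 = \pi\sigma/\omega$. For $\phi(q) = Lq$, the solution from $(1,0)$ first turns at time $\pi/\omega$ and position $-e^{-h_1}$. By Gronwall's inequality, if $L - m$ is small enough, then for every $\chi$ and $h$ in \eqref{eq:staircase},
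\[
t_1 \leq 2\pi/\omega, \qquad e^{-2h_1} < a(h) < e^{-h_1/2}.
\]
Fix such an $m$. For every $\chi$ there is then a resonant $h \in [h_1/2, 2h_1]$.

Given a small $\gamma > 0$, choose $\chi$ equal to $0$ on $[-\gamma,0]$ and to $1$ outside $[-2\gamma,\gamma] + \ZZ$. Let $d(q) = L - k_h(q) \geq 0$. For the resonant solution, $Q = e^{\sigma t}q$ satisfies $\ddot Q + \omega^2Q = d(q)\,Q$. Hence $U = \dot Q^2 + \omega^2Q^2$ satisfies
\[
U(t_1) - U(0) = 2\int_0^{t_1} e^{2\sigma t}d(q)\,qp\,dt + 2\sigma\int_0^{t_1} e^{2\sigma t}d(q)\,q^2\,dt.
\]
The first term is bounded in absolute value by $C\int_{-1}^1 d(q)|q|\,dq \leq C\gamma$. The integrand of the second is nonnegative, and is at least $1/C$ while $q \in [e^{-2h\gamma},1]$. The solution starts from rest and $1 - q(t) \leq Lt^2/2$, so it remains in that interval for a time at least $\sqrt\gamma/C$. Thus $U(t_1) > U(0)$ for small $\gamma$. But $U(t_1) = e^{2(\sigma t_1 - h)}U(0)$ by self-similarity. Hence $h/t_1 < \sigma$, and \eqref{eq:selfsimilar} applies.

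\medskip
In the remaining cases $\sigma^2 > m$. Put $\delta = \sqrt{\sigma^2 - m}$ and $r = \lin = \sigma - \delta$. The function $Q = e^{rt}q$ satisfies
\begin{equation} \label{eq:weighted}
\ddot Q + 2\delta\dot Q + l(t)Q = 0, \qquad 0 \leq l(t) = k(q(t)) - m \leq L - m.
\end{equation}
Suppose for a moment that $l$ is the constant $\delta^2\sec^2\theta$, and that $Q(0) = Q_0$, $\dot Q(0) = 0$. Then
\[
Q(t) = Q_0\,e^{-\delta t}\sin(\delta t\tan\theta + \theta)/\sin\theta,
\]
and at the first zero of $Q$,
\begin{equation} \label{eq:gain}
\dot Q = -2\delta G(\theta)Q_0,
\end{equation}
with $G$ as in \eqref{eq:G}. We also use $R = Q + \dot Q/(2\delta)$, which in general satisfies $\dot R = -lQ/(2\delta)$ and $\dot Q = 2\delta(R - Q)$.

\medskip\noindent\emph{Case 2: $L - m \leq l_\star := \delta^2\sec^2\theta_\star$.} On an interval where $Q > 0$, the function $R$ is nonincreasing. Thus $Q$ is bounded there by the larger of the initial values of $Q$ and $R$. If the interval begins at a zero $t'$ of $Q$, this bound is $|\dot Q(t')|/(2\delta)$.

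Suppose the interval also ends at a zero $t''$, and let $Q_0$ be the value of $Q$ at its last critical point in $(t',t'')$. After that point, the speed $V = -\dot Q$, as a function of $Q$, satisfies
\[
-\frac{d}{dQ}\frac{V^2}{2} \leq l_\star Q - 2\delta V.
\]
The right-hand side is decreasing in $V$, so $V$ is at most the corresponding speed for $l \equiv l_\star$. By \eqref{eq:gain} and $G(\theta_\star) = 1$,
\[
|\dot Q(t'')| \leq 2\delta Q_0 \leq |\dot Q(t')|.
\]
The same holds on intervals where $Q < 0$. Finally, \eqref{eq:weighted} implies
\[
|\dot Q(t)| \leq |\dot Q(0)| + \frac{l_\star}{2\delta}\sup_{[0,t]}|Q|.
\]
Apply this first up to the first zero of $Q$, and then for all $t$. We obtain $|Q| + |\dot Q| \leq C|z(0)|$, so \eqref{eq:H0} is $\lin$-exponentially stable.

\medskip\noindent\emph{Case 3: $L - m = \delta^2\sec^2\theta$ with $\theta > \theta_\star$.} Fix $G'$ with $1 < G' < G(\theta)$. Given a small $\gamma > 0$, let $\psi$ be smooth, with values in $[0,1]$, supported in $[\gamma,1]$, and equal to $1$ on $[2\gamma, 1-\gamma]$. Define $\phi(q) = k(q)q$ by
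\[
k(q) = m + (L-m)\sum_{j \in \ZZ}\psi\big(q/(-\gamma^2)^j\big).
\]
The summands have disjoint supports. Thus $\phi$ is Lipschitz, lies in the sector $[m,L]$, and satisfies $\phi(-\gamma^2q) = -\gamma^2\phi(q)$. Note that $k = m$ on $[-1/\gamma,-\gamma^2]$.

As a reference, take $\phi^0(q) = Lq$ for $q \geq 0$ and $\phi^0(q) = mq$ for $q \leq 0$, and let $z^0$ be the corresponding solution from $(1,-r)$. For this solution $Q(0) = 1$ and $\dot Q(0) = 0$. By \eqref{eq:gain}, after the first zero of $Q$ we have $R \equiv -G(\theta)$ and $Q < 0$, while $v = r - \dot Q/Q$ increases to $r$. Fix a time $t^\sharp$ after this zero at which $0 < v < r$. Also fix a compact neighborhood $\mathcal U$ of $z^0(t^\sharp)$ on which, at time $t^\sharp$,
\[
q < 0, \qquad 0 < v < r, \qquad R < -G'.
\]

Now consider the solution for $\phi$ starting at $(1,-v_0)$, with $v_0$ near $r$. It leaves $[1-\gamma,1]$ within time $C\gamma$, and $|\phi - \phi^0| \leq C\gamma$ on $[-1/\gamma, 1-\gamma]$. By Gronwall's inequality, there is $\beta > 0$ such that $z(t^\sharp) \in \mathcal U$ for all $v_0 \in [r-\beta,r]$ and all small $\gamma$.

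From time $t^\sharp$ until the time $t'$ at which $q = -\gamma^2$, the equation is linear with $k = m$. Under that linear flow $R$ is constant, $Q \to R$, and $v$ increases to $r$, uniformly for initial points in $\mathcal U$. Moreover, $t' \to \infty$ uniformly as $\gamma \to 0$. So for a fixed small $\gamma$ and every $v_0 \in [r-\beta,r]$,
\[
z(t') = -\gamma^2(1,-v_1), \qquad v_1 \in [r-\beta,r], \qquad \gamma^2e^{rt'} = |Q(t')| \geq G'.
\]
By self-similarity this step can be iterated. With $h = \log\gamma^{-2}$, after $n$ steps we have $|q| = e^{-nh}$ at a time no earlier than $n(h + \log G')/r$. Therefore
\[
\rho \leq \frac{rh}{h + \log G'} < r. \eqno\qed
\]

\subsection{Proof of Theorem \ref{theo:quasi}}

We use the notation of \S\ref{subsect:revolutions}. The hypothesis $f \leq q\phi$ says that $f(q)/|q|$ is nondecreasing in $|q|$ on each half-line. Put
\[
g_j = \log(E_j/E_{j+2}), \qquad K_j = E_{j+2}/a_{j+2}^2, \qquad \mu = \sigma^{-1/2}m^{-1/4}.
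\]
Monotonicity of $f(q)/|q|$ has three consequences. First, $x_j \leq g_j$. Second, during $I_j$,
\[
k \geq f(q)/q^2 \geq K_je^{-x_j}.
\]
Third, $f(q) \leq E_{j+2}|q|/a_{j+2}$ between $0$ and $q(t_{j+2})$, so that $\area(\tau_{j+2}) \geq \frac43a_{j+2}\sqrt{2E_{j+2}}$. By Lemma \ref{lemm:area},
\[
e^{g_j} - 1 = \Delta_j/E_{j+2} \geq 3\sigma/\sqrt{K_j}.
\]

If $g_j \leq 1$, then $e^{g_j} - 1 \leq (e-1)g_j$. Hence during $I_j$,
\[
k \geq \frac{9\sigma^2}{e(e-1)^2g_j^2} \geq \frac{\sigma^2}{g_j^2}.
\]
Taking the geometric mean with $k \geq m$ gives $k \geq \sigma\sqrt m/g_j$. If $g_j > 1$, the last inequality follows from $k \geq m$ and $\sigma \leq \sqrt m$.

Now apply the second part of Lemma \ref{lemm:excursion} with $k_0 = \max(m, \sigma\sqrt m/g_j)$. Since $\sigma/m \leq \mu$,
\[
|I_j| \leq 4\mu g_j + 2\sigma g_j/m \leq 6\mu g_j.
\]
By \eqref{eq:telescope}, $\sum g_j \leq 4s$. Lemma \ref{lemm:gap} therefore gives \eqref{eq:goal} with $M = \sigma^{-1} + 24\mu \geq 4\sigma/m$, and Lemma \ref{lemm:reduction} completes the proof. Finiteness of $L$ enters only through the constants $C$. \qed

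\end{document}
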